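# Upper and lower bounds for finding the best move in the minmax regret minimum spanning tree problem with interval data

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns the cost of one iteration of local search for the minmax regret minimum spanning tree problem with interval costs. For a graph with $n$ nodes and $m$ edges, the tabu search of Kasperski, Makuchowski and Zieliński may need time of order $mn^2$ to find the best exchange of one edge. It is shown that $O(m+n\log n)$ time suffices, and that this is optimal in the algebraic computation tree model. A combinatorial algorithm is then constructed which finds the best exchange of two edges in $O(m+n^{5/3}\log^{O(1)}n)$ time. Under the combinatorial clique hypothesis, no combinatorial algorithm has an exponent below $5/3$. Under the hyperclique hypothesis, no algorithm of any kind has an exponent below $4/3$.

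**Keywords** spanning tree · minmax regret · interval data · local search · lower bounds

## 1 Preliminaries

Let $G=(V,E)$ be a connected graph with $n$ nodes and $m$ edges, and let $T$ be a spanning tree of $G$. We write $T[e]$ for the path in $T$ between the ends of $e$, and $[\cdot]$ for the indicator of a statement. A *$k$-move* is a pair of $k$-element sets $X\subseteq E\setminus T$, $Y\subseteq T$ such that $T'=(T\setminus Y)\cup X$ is a spanning tree. By the standard binary representation of the graphic matroid, this holds exactly when the matrix $([f\in T[e]])_{e\in X,f\in Y}$ is nonsingular over GF(2).

Let $H$ be a connected graph with nonnegative weights, and let $H_t$ be its spanning subgraph formed by the edges of weight at most $t$. Write comp for the number of components. The greedy algorithm shows that the weight of a minimum spanning tree is

$$\mathrm{mst}(H)=\int_0^\infty(\mathrm{comp}(H_t)-1)\,dt. \tag{1}$$

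A rooted tree of size $O(n)$ can be split into *heavy paths*, each ending at a leaf, so that every path from the root contains $O(\log n)$ of the remaining, *light*, edges [18]. Number the edges consecutively along the heavy paths, and pad the range to a power of two. Every path of the tree is then a union of $O(\log n)$ intervals.

A *block* of level $j$ is an interval $[i2^j,(i+1)2^j)$. Two blocks are either nested or disjoint. A path *cuts* a block if it contains some but not all of its positions. On each level a path cuts $O(\log n)$ blocks, so it also has $O(\log n)$ maximal uncut blocks on that level.

Arithmetic operations and comparisons take unit time, and $\tilde O$ hides powers of $\log n$.

## 2 The best move problem

Each edge $e$ has a cost interval $[\underline c_e,\overline c_e]$. Let $S_T$ be the scenario with upper bounds on $T$ and lower bounds elsewhere, and let $F^*(S)$ be the cost of a minimum spanning tree under scenario $S$. By [21], the maximal regret of $T$ is

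$$Z(T)=\overline c(T)-F^*(S_T).$$

Adding a constant to all bounds does not change $Z$, so we may assume that they are positive.

For a move leading from $T$ to $T'$, put $\Delta(X,Y)=Z(T')-Z(T)$. In the *best $k$-move problem* we are given $G$, the intervals, $T$ and a possibly empty set of forbidden edges. We seek a $k$-move which minimizes $\Delta$ among those that neither add nor drop a forbidden edge.

A step of iterative improvement is one instance of this problem. The choice of a move in the tabu search of [12] takes two instances. First one ignores the tabu list and accepts the result if it beats the best known tree. Otherwise no move meets the aspiration criterion, and one solves the problem again with the tabu edges forbidden.

## 3 Previous methods of solving the problem

Minimizing $Z$ is strongly NP-hard [4,5]. It is approximable within 2 [13] and NP-hard to approximate within 1.0025 [14]. Large instances have been treated by simulated annealing [17] and tabu search [12].

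The closest work is Section 4.3.6 of Kasperski, Makuchowski and Zieliński [12], which identifies the choice of the best 1-move as the bottleneck of tabu search. There are $O(mn)$ such moves, and most of them are evaluated there in $O(n)$ time each, which gives a bound of order $mn^2$. We know of no earlier method that avoids listing the moves, and of no earlier lower bound. The analogous question for the traveling salesman problem was studied by de Berg et al. [7].

We show that the complexity of the best 1-move problem is $\Theta(m+n\log n)$, where the lower bound is for algebraic computation trees (Theorems 1 and 3). For 2-moves we obtain time $O(m)+\tilde O(n^{5/3})$ (Theorem 2). The corresponding lower bounds (Theorem 4) use two standard hypotheses [1,15]:

- *Combinatorial clique hypothesis*, for cliques of size 5: no combinatorial algorithm detects a 5-clique in a $q$-node graph in $O(q^{5-\varepsilon})$ time for any $\varepsilon>0$.
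- *Hyperclique hypothesis*, for cliques of size 4: no algorithm detects a 4-clique in a 3-uniform $q$-node hypergraph in $O(q^{4-\varepsilon})$ time for any $\varepsilon>0$.

As usual, "combinatorial" is an informal term which excludes methods such as fast matrix multiplication. Our algorithms and reductions are combinatorial.

Several tools are borrowed. Successive spanning forests are a standard sparsification device [16]. The recursion in Section 4.2 follows the ideas of offline spanning tree algorithms [9] and top trees [3]. The separation of frequent and rare values comes from [2], and Chan [8] combined it with range decompositions to find four-node subgraphs. Distributing a clique over several lists is the clique embedding method of [10].

## 4 Searching the neighborhood

### 4.1 The change of the maximal regret

**Lemma 1** *For $k\le2$, the best $k$-move problem reduces in $O(m+n\log n)$ time to the case $m\le5n$.*

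*Proof* Let $F_1,F_2,F_3$ be successive edge-disjoint minimum spanning forests of $E\setminus T$ under $\underline c$. Let $F_4$ be a minimum spanning forest, under $\overline c$, of the remaining nonforbidden edges of $E\setminus T$. These forests can be found in the stated time [11]. We keep only them and $T$.

The ends of an edge $g\notin T\cup F_1\cup F_2\cup F_3$ are joined in each of $F_1,F_2,F_3$ by a path with lower bounds at most $\underline c_g$. A move raises costs on at most two of these paths. Hence $F^*(S_{T'})$, and likewise $F^*(S_T)$, can be computed within $T\cup F_1\cup F_2\cup F_3$.

Suppose that a move adds a deleted edge $e$. Some edge $g$ on the path of $F_4$ between the ends of $e$ reconnects $T'\setminus\{e\}$, and $\overline c_g\le\overline c_e$. Adding $g$ instead of $e$ does not increase $\Delta$. ∎

From now on $m=O(n)$. For a spanning tree $T'$ we build a weighted graph $H(T')$. Each edge $g=\{p,q\}$ of $G$ is replaced with a new node $z_g$, an edge $\{p,z_g\}$ of weight $\overline c_g$ and an edge $\{z_g,q\}$ of weight $\underline c_g$. If $g\notin T'$, we add a second edge $\{p,z_g\}$ of weight 0, called the *switch* of $g$.

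Of two edges in series, the lighter can be put in a minimum spanning tree and contracted. Therefore $\mathrm{mst}(H(T'))=F^*(S_{T'})+\underline c(T')$. With $\mu=\underline c+\overline c$, we get

$$Z(T')=\mu(T')-\mathrm{mst}(H(T')). \tag{2}$$

Let $H=H(T)$, denote its weights by $\omega$, and let $B$ be a minimum spanning tree of $H$. The switches form a forest, so $B$ contains all those present in $H$. We identify $e\notin T$ with its switch. For $f\in T$, let $B[f]$ be the path in $B$ between the ends of its absent switch. Put $a(e,f)=[e\in B[f]]$.

Fix an order of the edges of $H$ by nondecreasing weight, and define binary strings as follows:

- for $e\notin T$, let $\sigma(e)=([e\in B[g]])_{g\in H\setminus B}$, with the coordinates in this order;
- for $f\in T$, let $\sigma(f)=([g\in B[f]])_{g\in B}$, with the coordinates in the reverse order.

The strings of each kind are nonzero and distinct. Indeed, only $\sigma(e)$ has a 1 at the edge parallel to the switch $e$, and only the path $B[f]$ ends at $z_f$.

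For $t\ge0$, let $K_t$ consist of the subsets of $X$ whose strings sum to zero on all coordinates of weight at most $t$. Let $L_t$ consist of the subsets of $Y$ whose strings sum to zero on all coordinates of weight greater than $t$. Both are vector spaces over GF(2). Let $\mathrm{rk}_t$ be the rank of the bilinear form given by $a$ on $K_t\times L_t$.

**Lemma 2** *Every move satisfies*

$$\Delta(X,Y)=\mu(X)-\mu(Y)+\int_0^\infty\big(|Y|-\dim K_t-\dim L_t+\mathrm{rk}_t\big)\,dt. \tag{3}$$

*Proof* The number $\mathrm{comp}(H(T')_t)-1$ is the dimension of the space of GF(2) labelings of the nodes which are constant on components, modulo constant labelings. Describe a labeling by its differences along the edges of $B$. These vanish outside $X\cup B_{>t}$, where $B_{>t}$ is the set of edges of $B$ heavier than $t$. Let $\kappa$ and $\eta$ be the vectors of differences on $X$ and on $B_{>t}$.

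If $g\notin B$ and $\omega(g)\le t$, then $B[g]$ avoids $B_{>t}$. So these edges impose exactly the condition $\kappa\in K_t$.

The switches of $Y$ impose $\kappa a+\eta M=0$, where $M=([g\in B[f]])_{g\in B_{>t},f\in Y}$. The right kernel of $M$ is $L_t$. So the equation is solvable exactly when $\kappa a$ is orthogonal to $L_t$, and such $\kappa\in K_t$ form a space of dimension $\dim K_t-\mathrm{rk}_t$. For each of them, the solutions $\eta$ form an affine space of dimension $|B_{>t}|-|Y|+\dim L_t$.

Since $\mathrm{comp}(H_t)-1=|B_{>t}|$, the claim follows from (1) and (2). ∎

### 4.2 The 1-exchange neighborhood

From here on, $e$ and $f$ range over nonforbidden edges. Let $\theta(g)$ be the weight of the first nonzero coordinate of $\sigma(g)$. All these numbers can be found in $O(n\log n)$ time by sensitivity analysis of $B$ and path maximum queries [18,20]. Put $\alpha_e=\mu_e-\theta(e)$ and $\beta_f=\theta(f)-\mu_f$. For a 1-move, (3) becomes

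$$\Delta(e,f)=\alpha_e+\beta_f+a(e,f)\max\{0,\theta(e)-\theta(f)\}.$$

It therefore suffices to solve two problems and take the better result:

(I) minimize $\alpha_e+\beta_f+\max\{0,\theta(e)-\theta(f)\}$ subject to $f\in T[e]$;

(II) minimize $\alpha_e+\beta_f$ subject to $f\in T[e]$ and $e\notin B[f]$.

For (I), give all edges of $T$ the value $\infty$ and scan the edges by decreasing $\theta$. On reaching $f$, set its value to $\beta_f$. On reaching $e$, find the least value on $T[e]$. A second scan, in the reverse order and with the values $\beta_f-\theta(f)$, covers the remaining pairs. Each operation takes $O(\log n)$ time with dynamic trees [18].

For (II), we divide $B$ recursively. A *boundary node* of a subtree $C$ is a node of $C$ incident to an edge of $B\setminus C$. A *piece* is a subtree with at most two boundary nodes. Split a piece with $h\ge2$ edges at a centroid into two subtrees with at most $2h/3$ edges each. If a subtree has three boundary nodes, split it again at their median. This gives a bounded number of pieces, and the recursion has depth $O(\log n)$.

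With a piece $C$ we store two things.

1. A tree $T_C$ of size $O(|C|)$. It is the smallest subtree of $T$ containing the ends, in $G$, of all $e\in C$, with the other nodes of degree two suppressed.
2. *Records* of the edges $f$ in that subtree. A record holds $\beta_f$, the edge of $T_C$ containing $f$, and the nodes of $C$ nearest to the two ends of $B[f]$.

For $e\in C$, the record decides both $f\in T[e]$ and $e\in B[f]$. So among the records with the same edge of $T_C$ and the same two boundary nodes, we keep only one with the least $\beta_f$. This leaves $O(|C|)$ records in which both nodes are boundary nodes.

For every other record, an end of $B[f]$ is a nonboundary node of $C$. A node has this status in at most one piece at a given depth. Hence the data at each depth have total size $O(n)$. The data of a piece are computed from those of its parent in linear time, by tree traversals and bucketing. At a piece $\{e\}$ we read off the best $f$. We have thus proved the following theorem.

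**Theorem 1** *A best 1-move can be found in $O(m+n\log n)$ time.*

### 4.3 The 2-exchange neighborhood

A 2-move fills four *roles*: the added edges $e_1,e_2$ and the dropped edges $f_1,f_2$. A *pattern* consists of a list of weighted edges, called *entries*, for each role, and of a bounded number of *labels*. Each label is *owned* by at least two roles and takes a value on every entry of its owners.

A *match* is a choice of one entry per role such that the owners of each label agree. A label with exactly two owners is *private*, and these owners are *partners*. A pattern is *full* if every two roles are partners.

#### 4.3.1 Reduction to patterns

We construct, in $\tilde O(n)$ time, $\log^{O(1)}n$ patterns with lists of length $O(n)$ and with two properties:

- every 2-move is a match of some pattern;
- every match is a 2-move, and its total weight equals $\Delta$.

We describe the pattern for a fixed move. It depends on the move only through a bounded number of *guesses*, each with $O(\log n)$ possible values. The algorithm tries all consistent guesses. A list contains the edges that satisfy all the conditions involving that role alone.

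Suppose that one role supplies a tree edge $g$ and another supplies a path $Q$. To *test* $g$ against $Q$, take the maximal block containing $g$ and not cut by $Q$. Guess its level, its index among the maximal uncut blocks of that level, and whether it lies in $Q$. Each of the two roles can now compute the block alone. We make the block a label, and agreement on it certifies whether $g\in Q$.

If $g$ is tested against two paths, the two blocks are nested. The owners of the smaller block can compute the larger, so we let all three roles own the larger one. Ties are resolved arbitrarily.

*Step 1: feasibility.* Name the edges so that $f_1\in T[e_1]$, $f_2\in T[e_2]$ and $f_2\notin T[e_1]$. This is possible for every 2-move, and it implies nonsingularity. Perform these three tests.

*Step 2: the form $a$.* Test each $e_i$ against $B[f_1]$ and $B[f_2]$. This fixes the values $a_{ij}=a(e_i,f_j)$. Denote the smaller block of $e_i$ by $y_i$.

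*Step 3: the spaces.* Call the added edges *tied* if their strings have the first 1 at the same coordinate $\rho$, and guess whether this is so. If they are not tied, the *key* of $e_i$ is the first nonzero coordinate of $\sigma(e_i)$.

If they are tied, take the compressed binary trie of all strings with the first 1 at $\rho$. Let $h$ be its heavy path containing the lowest common ancestor of $\sigma(e_1)$ and $\sigma(e_2)$. Guess the number of light edges above $h$. Each $e_i$ can then compute $h$, which we make a label. Note that $h$ determines $\rho$.

The key of $e_i$ is now the first coordinate at which $\sigma(e_i)$ differs from the string at the end of $h$. If there is none, we use a dummy last coordinate of weight $\infty$. The two keys are different and come after $\rho$. The earlier one, called *leading*, is the first coordinate at which $\sigma(e_1)$ and $\sigma(e_2)$ differ. We regard $\rho$ as a further key, held by both roles.

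The dropped edges are treated in the same way, with a dummy coordinate of weight 0.

An added edge is *active* at $t$ if its own key has weight greater than $t$. A dropped edge is active if its own key has weight at most $t$. The added side is *joint* at $t$ if it is tied and $t\ge\omega(\rho)$. The dropped side is joint if it is tied and $t<\omega(\rho)$, for its own $\rho$. Provided that the keys are distinct, the definitions of $K_t$ and $L_t$ give the following rule.

> (R) The space of a side which is not joint is spanned by its active edges. The space of a joint side is spanned by the sum of its two edges if both are active, and is zero otherwise.

*Step 4: the order of the keys.* The keys, of which there are at most six, occupy distinct positions in the order by weight. Guess their order and, for every two keys, the level of the smallest block of positions containing both.

To *compare* two keys, we require them to lie in the appropriate halves of this block, and we make the block a label. Its owners are all the roles holding a key in it. We compare every two keys, with one exception: if the added edges are tied, their nonleading key is compared only with their leading key.

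By (R), the guesses now fix the integrand of (3) between consecutive keys. The exceptional key does not affect it. So the integral is a fixed integer combination of the weights of the keys. We charge each term to a role holding that key, and add $\mu_e$ or $-\mu_f$. This defines the weights $w$ of the entries.

*Step 5: further owners.* This step applies only if the added edges are tied. Consider the heavy paths $h$, in all the tries of added edges, with the guessed number of light edges above them. Let $S_h$ be the set of edges whose strings lie below the top of $h$. Since $S_h\subseteq B[\rho]$, there is a shortest path $Q_h$ of $B$ containing $S_h$.

For any block $y$, at most one $h$ satisfies both $y\cap S_h\ne\emptyset$ and $y\subseteq Q_h$. Indeed, for $h\neq h'$ the common prefixes of $S_h$ and $S_{h'}$ differ at some coordinate $g$. Say $S_h\subseteq B[g]$ and $S_{h'}\cap B[g]=\emptyset$. Then $Q_h\subseteq B[g]$, so no block inside $Q_h$ meets $S_{h'}$.

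Guess whether $y_i\subseteq Q_h$ for some $i$, and for which. If so, the dropped role owning $y_i$ can compute $h$, and we make it an owner of $h$. Otherwise $Q_h$ cuts both $y_1$ and $y_2$. We then guess their indices among the blocks cut by $Q_h$, and make both added roles owners of $y_1$ and $y_2$.

This completes the construction. For the running time, it remains to build the tries. It suffices to find the first difference of two strings in $\tilde O(1)$ time, since the strings can then be sorted. For dropped edges this is a maximum over the symmetric difference of two paths, which consists of $O(\log n)$ intervals. For added edges, represent each $g\notin B$ by the preorder numbers of its ends in $B$. The edges $g$ for which $B[g]$ contains exactly one of two given edges are the points in a bounded number of rectangles, and a range tree finds the first of them.

#### 4.3.2 Full patterns

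**Lemma 3** *In a full pattern, exactly four private labels connect an added role with a dropped role. They are the block $x_i$ certifying $f_i\in T[e_i]$, for $i=1,2$, the block $y_1$ owned by $e_1,f_2$, and the block $y_2$ owned by $e_2,f_1$.*

*Proof* After Step 5, the labels of Steps 2 and 3 give each $e_i$ at most one partner.

The same holds for Step 4. Suppose that it makes $e_i$ and $f_j$ partners. Their block contains their own two keys and no other key. If the added edges are tied, the key of $e_i$ is then leading, so it lies between $\rho$ and the key of the other added edge. Hence, tied or not, any other private block of $e_i$ from Step 4 also contains the key of $e_i$. The two blocks are nested, so they cannot give different partners.

Each $e_i$ has three partners, so $e_2$ gets one from Step 1. That step therefore yields exactly the private labels $x_1$ and $x_2$. Consequently Step 4 gives each $e_i$ exactly one partner.

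This partner is the other added role. If the added edges are not tied, no other step can make them partners. If they are tied, Step 4 can give no other partner to the role with the nonleading key. The two remaining pairs must come from $y_1$ and $y_2$. ∎

Fix values $U$ for all labels owned by both added roles, and values $U'$ for all labels owned by both dropped roles. An *$i$-pair* consists of entries for $e_i$ and $f_i$ which have the values $U$ and $U'$, respectively, and agree with each other. By Lemma 3, a 1-pair and a 2-pair agree on all labels except possibly $y_1$ and $y_2$.

The next lemma shows that pairs of the same kind can be combined at no extra cost.

**Lemma 4** *In a full pattern, let $P,P'$ be 1-pairs and $Q,Q'$ be 2-pairs for the same $U,U'$. If $P\cup P'$ and $Q\cup Q'$ are 2-moves, then*

$$\Delta(P\cup P')+\Delta(Q\cup Q')\le w(P)+w(Q)+w(P')+w(Q').$$

*Proof* The sum $w(P)+w(Q)$ is the value of (3) computed with rule (R) and the matrix $(a_{ij})$. The same holds for $w(P')+w(Q')$.

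The block certifying $a_{11}$ is owned by both dropped roles, so it is fixed by $U'$. Hence all four values of $a$ for the move $P\cup P'$ equal $a_{11}$. Likewise those for $Q\cup Q'$ equal $a_{22}$.

The true spaces of these two moves contain the spaces given by (R). This is immediate for a side which is not joint. On a joint side, two active edges both agree with the string at the end of $h$ on all relevant coordinates, so their sum belongs to the space. Enlarging a space by one dimension raises the rank by at most one, so it cannot increase the integrand of (3). We may therefore use (R) for these moves too.

The terms with $\mu$ on the two sides are equal. We compare the integrands at a fixed $t$. Call a role *mixed* if exactly one of its two entries is active. All blocks of Step 4 are fixed by $U,U'$, so two roles whose own keys are compared cannot both be mixed. In particular, each side has at most one mixed role.

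*Dimensions.* On a side which is not joint, the sum of the two dimensions is the number of active entries, however they are grouped. On a joint side, let $p,p',q,q'\in\{0,1\}$ indicate the active entries of $P,P',Q,Q'$. Since $p=p'$ or $q=q'$, we have $pp'+qq'\ge pq+p'q'$. So regrouping does not decrease the sum of the dimensions.

*Ranks.* If some side is joint, then $P\cup P'$ and $Q\cup Q'$ have rank zero, because their matrices are constant.

Otherwise at most one of the four roles is mixed. Indeed, either the added edges are tied and all active, or all keys are compared. For an $i$-pair, let $\chi=a_{ii}$ if both its edges are active, and $\chi=0$ otherwise. The ranks for $P\cup P'$ and $Q\cup Q'$ sum to

$$\max\{\chi(P),\chi(P')\}+\max\{\chi(Q),\chi(Q')\}.$$

The ranks for $P\cup Q$ and $P'\cup Q'$ sum to at least

$$\max\{\chi(P),\chi(Q)\}+\max\{\chi(P'),\chi(Q')\}.$$

Since $\chi(P)=\chi(P')$ or $\chi(Q)=\chi(Q')$, the first sum is at most the second. ∎

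To break ties, number the edges of $T$ and add an infinitesimal multiple of the number of each dropped edge to its weight and to $\Delta$. Lemma 4 remains true.

For given $U,U'$, the weight of a value of $x_i$ is the least weight of an $i$-pair having that value. Different values have different weights, because their pairs drop different edges. Let $\mathrm{Top}_i(U,U')$ consist of the $s$ lightest values, or of all values if there are fewer. Here $s$ is a sufficiently large constant times $\log n$.

**Lemma 5** *If a best 2-move is a match of a full pattern, then its labels satisfy $x_1\in\mathrm{Top}_1(U,U')$ or $x_2\in\mathrm{Top}_2(U,U')$. This remains true if other entries are first deleted from the lists.*

*Proof* We first show that among any $s$ $i$-pairs $(e,f)$ with distinct values of $x_i$, some two form a 2-move. Otherwise all the corresponding $2\times2$ matrices are singular. Their diagonals consist of ones, so every $f$ lies on the intersection of all the paths $T[e]$. This intersection is a path. By maximality of the blocks $x_i$, it cuts the parent block of each of them. Only $O(\log n)$ blocks of one level have a cut parent, a contradiction.

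Now suppose that the best move consists of pairs $P^*,Q^*$ and that both conditions fail. Then two 1-pairs lighter than $P^*$ form a move, and so do two 2-pairs lighter than $Q^*$. By Lemma 4, one of these moves is better than the best move, which is impossible. ∎

#### 4.3.3 Finding the best match

For roles $p,q$, let $x_{pq}$ be the tuple of all labels owned by both. If the pattern is not full, choose two roles which are not partners. Each of their common labels has a third owner, so their agreement follows from the other five agreements. We replace their tuple with a constant.

Every entry now has three tuples. Among the entries of a role with the same three tuples we keep a lightest one.

A value of $x_{pq}$ is *frequent* if it occurs in more than $n^{2/3}$ entries, and *rare* otherwise. The constant just introduced counts as frequent. There are $O(n^{1/3})$ frequent values. We guess which of the six tuples of the best move are frequent, and restrict the lists accordingly.

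Suppose that for some division of the roles into two couples we can list the agreeing entries of each couple in $\tilde O(n^{5/3})$ time. Sorting both lists by the four tuples between the couples then gives the lightest match. A couple $p,q$ can be listed in this time in two situations:

- $x_{pq}$ is rare;
- all three tuples of $p$ are frequent, because an entry of $q$ and two frequent values then determine the entry of $p$.

If some role has three frequent tuples, a suitable division exists: either two of the other roles have a rare tuple, or all six tuples are frequent. If no role has three frequent tuples, the rare couples form a graph on four nodes without isolated nodes. Such a graph has a perfect matching, which is a suitable division, or it is a star.

So one case remains. The three tuples of a role $z$ are rare, and the three tuples among the other roles $p,q,r$ are frequent.

If the pattern is not full, one of the frequent tuples is constant. We enumerate the entry of $z$ and the other two frequent values. Each of these $O(n^{5/3})$ choices fixes all six tuples, and we look up the entries.

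If the pattern is full, name the roles so that $p$ is on the same side as $z$, and $r$ has the same index as $z$. Then $U,U'$ are $x_{pz},x_{qr}$ in some order. Given these, $x_{pq}$ and $x_{rz}$ are equivalent to $x_1$ and $x_2$ in some order. By Lemma 5 it suffices to search two cases.

1. *$x_{pq}$ is in its Top set.* Enumerate the entry of $z$ and the value of $x_{qr}$, which gives $O(n^{4/3})$ choices. For each choice, compute the Top set by scanning the $O(n^{1/3})$ values of $x_{pq}$. This uses tables of the lightest entry of $p$ for each $(x_{pz},x_{pq})$ and of $q$ for each $(x_{qr},x_{pq})$. Then try each member of the Top set with each value of $x_{pr}$, which fixes all six tuples. The time is $\tilde O(n^{5/3})$.

2. *$x_{rz}$ is in its Top set.* For each entry of $z$ and each value of $x_{qr}$, look up the lightest agreeing entry of $r$. Sorting the results gives all these Top sets in $\tilde O(n^{4/3})$ time. An entry of $p$, a value of $x_{qr}$ and a member of the Top set determine the entry of $r$. So we can list the $\tilde O(n^{4/3})$ relevant choices for the couple $p,r$. We combine them with the list for the rare couple $q,z$.

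Every match found is a 2-move with its true value, and a best move is found for the right guesses. Together with Lemma 1, this gives the following result.

**Theorem 2** *A best 2-move can be found by a deterministic combinatorial algorithm in $O(m+n^{5/3}\log^{O(1)}n)$ time.*

## 5 The lower bounds

The bounds in this section hold without forbidden edges, and already for deciding whether an improving move exists.

### 5.1 The class of graphs

Suppose that we are given:

- a graph $J$ with nonnegative weights;
- a set $A$ of its edges of weight zero, such that $J-A$ is connected;
- a set $D$ of additional edges on the same nodes, with nonnegative weights;
- real prices $\pi$ on $A\cup D$, and a partition of $A\cup D$ into *groups*.

Call $X\subseteq A$, $Y\subseteq D$ *balanced* if every group contains either no edge of $X\cup Y$, or one edge of $X$ and one of $Y$.

**Lemma 6** *One can build in linear time an instance with a spanning tree $T$ in which every balanced pair is a move with*

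$$\Delta(X,Y)=\pi(X\cup Y)-\big(\mathrm{mst}(J-X+Y)-\mathrm{mst}(J)\big), \tag{4}$$

*and all other moves have $\Delta>0$.*

*Proof* Let $C$ exceed all weights and absolute values of prices. Put $W=6nC$, where $n$ is the number of nodes of the graph being built.

Give each $g\in A\cup D$ two new ends $g',g''$, joined to its old ends by edges of weight zero. These connecting edges and the edges of $J-A$ are called *fixed*.

For each group, add two nodes $s,t$ and an $s$–$t$ path passing through all its edges from $D$. For each $e\in A$ in the group, join $e'$ to $s$ and $e''$ to $t$. Finally, join a new root to all the nodes $s$ and all the nodes of $J$. The edges created in this paragraph are called *rigid*. Together with $D$ they form the tree $T$.

The intervals are as follows; they can afterwards be shifted to be positive.

| Edge | Interval |
|---|---|
| fixed, of weight $\omega$ | $[\omega,W]$ |
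| rigid | $[-W,C]$ |
| $e\in A$ | $[0,3C+\pi(e)]$ |
| $f\in D$, of weight $\omega$ | $[\omega,3C-\pi(f)]$ |

All costs under $S_T$ lie in $[0,4C]$, so $Z(T)\le4nC$. If a move adds a fixed edge or drops a rigid one, then comparing $T'$ with $T$ under $S_{T'}$ gives

$$Z(T')\ge\overline c(X)-\underline c(Y)\ge W-nC>Z(T).$$

The other moves are exactly the balanced pairs. Indeed, two added edges of one group close a cycle, and two dropped edges of one group disconnect a part of its path. Moreover, $s$ and $t$ must remain joined in exactly one way.

For a balanced pair, the edges cheaper than $C$ under $S_{T'}$ connect the nodes of $J$ and all the new ends, at minimum cost $\mathrm{mst}(J-X+Y)$. Each remaining node costs $C$ to attach. Since $\overline c(X)-\overline c(Y)=\pi(X\cup Y)$, we obtain (4). ∎

### 5.2 The result for one exchange

Let $J-A$ be a path with edge weights $\xi_1,\dots,\xi_q\in[0,4q]$, and let $e_i\in A$ be parallel to its $i$th edge. For $j=1,\dots,q$, let $f_j\in D$ join the ends of the path and have weight $4j$. Use a single group, the prices $\pi(e_i)=\xi_i/2$ and $\pi(f_j)=2j-1/2$, and $C=5q$. By (4),

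$$\Delta(e_i,f_j)=\frac{\xi_i+4j-1}{2}-\min\{\xi_i,4j\}=\frac{|\xi_i-4j|-1}{2}.$$

So $T$ is a local minimum exactly when every $\xi_i$ lies in one of the $q$ intervals $[0,3],[5,7],\dots,[4q-3,4q-1]$. The set of such vectors $\xi$ has $q^q$ connected components.

Ben-Or [6] proved that an algebraic computation tree deciding a subset of $\mathbb R^q$ with $N$ components has depth $\Omega(\log N)-O(q)$. Our graph has size $O(q)$, and its interval bounds are affine in $\xi$. This gives the bound $\Omega(n\log n)$.

Next, take any graph, with cost exactly 1 on $T$ and arbitrary exact costs elsewhere. Then $T$ is a local minimum if and only if all the other $m-n+1$ costs are at least 1, so all of them must be read. Hence Theorem 1 is optimal in this model.

**Theorem 3** *In the algebraic computation tree model, deciding whether a spanning tree is a 1-exchange local minimum requires $\Omega(m+n\log n)$ operations in the worst case over graphs with at most $n$ nodes and $m$ edges, where $n\le m\le\binom n2$.*

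### 5.3 The result for two exchanges

Consider four nonempty lists, each with at most $N$ entries. The entries carry integer weights $w\in[-M,M]$ and the following labels from $\{1,\dots,N\}$:

$$E_1:(x,u,y),\qquad F_1:(x,l,z),\qquad E_2:(u,z),\qquad F_2:(l,y).$$

We ask whether one can choose an entry from each list so that equally named labels agree and the total weight is negative. Put $R=4M+1$ and $\Lambda=5RN$.

The graph $J-A$ has two paths from a node $o$ to a node $o'$, which form a cycle. The first path has an edge for each entry of $E_1$, in nondecreasing order of $y$. The second has an edge for each entry of $E_2$, in nondecreasing order of $z$. Each of these edges has weight $2\Lambda+2Ru$, and a parallel edge in $A$ represents the entry. For every value $l$ there is also a node $d_l$, joined to $o$ by an edge of weight $\Lambda$.

An entry $(l,y)$ of $F_2$ is represented by an edge of $D$ of weight zero. It joins $d_l$ to the node of the first path reached from $o$ by passing exactly the edges with label less than $y$. The entries of $F_1$ are represented in the same way, using $z$ and the second path.

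The entries of $E_1\cup F_1$ are grouped by $x$, and $E_2\cup F_2$ is one further group. The prices are:

| List | Price |
|---|---|
| $E_1$ | $\Lambda+w+R(u+y)$ |
| $E_2$ | $w+R(u+z)$ |
| $F_1$ | $w-Rz$ |
| $F_2$ | $w-Ry$ |

Write $\Gamma=\mathrm{mst}(J-X+Y)-\mathrm{mst}(J)$. A balanced move with at most two exchanges, $j$ of which add an edge from $E_1$, has price at least $j\Lambda-4M-2RN$.

After a balanced 1-move, the edges of weight zero still connect the cycle. So $\Gamma=-\Lambda$ and $\Delta>0$.

After a balanced 2-move, the remaining edges of $A$ form two arcs. Let $u,u'$ be the labels of the two edges of $X$. Reconnecting the arcs in $J-X$ costs $2\Lambda+2R\min\{u,u'\}$. Call the move *good* if both edges of $Y$ join the same node $d_l$ to the arc containing $o$. A good move has

$$\Gamma=\Lambda+2R\min\{u,u'\}.$$

Any other balanced 2-move has $\Gamma\le2RN$. Indeed, either $Y$ attaches two different nodes $d_l$ and saves $2\Lambda$, or it reconnects the arcs through one node $d_l$ at no cost.

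A balanced 2-move adds at least one edge from $E_1$. Since $\Lambda>4M+4RN$, it can be improving only if it is good and adds exactly one such edge. It then uses one entry $e_1,e_2,f_1,f_2$ from each list. The labels $x$ agree and so do the labels $l$. Moreover, $y(f_2)\le y(e_1)$ and $z(f_1)\le z(e_2)$. Conversely, any four such entries form a good move. By (4), its value is

$$\Delta=\sum w+R\Big(|u(e_1)-u(e_2)|+\big(y(e_1)-y(f_2)\big)+\big(z(e_2)-z(f_1)\big)\Big).$$

As $R>4M$, this is negative exactly when all labels agree and $\sum w<0$. So the four-list problem reduces to the existence of an improving 2-move in a graph of size $O(N)$.

It remains to encode cliques. Given a graph on $q$ nodes, let each list consist of all its ordered triangles, interpreted as follows.

| List | Triangle | Labels |
|---|---|---|
| $E_1$ | $(v_1,v_2,v_3)$ | $x=v_1,\ u=v_2,\ y=v_3$ |
| $F_1$ | $(v_1,v_4,v_5)$ | $x=v_1,\ l=z=(v_4,v_5)$ |
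| $E_2$ | $(v_2,v_4,v_5)$ | $u=v_2,\ z=(v_4,v_5)$ |
| $F_2$ | $(v_3,v_4,v_5)$ | $y=v_3,\ l=(v_4,v_5)$ |

These triangles cover all ten pairs of $v_1,\dots,v_5$, so the agreeing choices are the ordered 5-cliques. For detection, give every entry weight $-1$. If the graph has edge weights, charge each of the ten pairs to one list containing it.

Given a 3-uniform hypergraph, assign a different triple of the positions $v_1,\dots,v_4$ to each list, and fill the list with all ordered hyperedges, each of weight $-1$. The label of two lists records their two common positions. The lists $E_2,F_2$ have no common label, but each position they share also belongs to a third list. So the agreeing choices are the ordered 4-cliques.

In both cases $N=O(q^3)$, and we obtain the following theorem.

**Theorem 4** *Let $\gamma\ge1$. Suppose that the existence of an improving 2-move can be decided in $O(n^\gamma)$ time when $m=O(n)$, the interval bounds are polynomially bounded integers, and $T$ is a 1-exchange local minimum. Then, by combinatorial reductions, each of the following can be detected in $O(q^{3\gamma})$ time on $q$ nodes:*

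1. *a 5-clique in a graph, or a 5-clique of negative weight under polynomially bounded integer weights;*
2. *a 4-clique in a 3-uniform hypergraph.*

*Consequently, $\gamma\ge5/3$ for combinatorial algorithms under the combinatorial clique hypothesis, and $\gamma\ge4/3$ for all algorithms under the hyperclique hypothesis.*

## 6 Conclusions

We have determined how far the most expensive step of the tabu search in [12] can be accelerated. A best single exchange can be found in $O(m+n\log n)$ time, and no algebraic computation tree does better. A best double exchange can be found in $O(m)+\tilde O(n^{5/3})$ time, and the exponent is optimal for combinatorial algorithms under the combinatorial clique hypothesis. On complete graphs, which form most of the test classes in [12], both running times are linear in the size of the input. The second algorithm has large logarithmic factors, and neither has been tested computationally.

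We do not claim that $5/3$ is optimal for algebraic methods. Polynomial savings have recently been reported for other min-plus problems [19], and for unrestricted algorithms our bounds leave the range from $4/3$ to $5/3$. The lower bounds also concern a single iteration started from scratch. Whether information kept between iterations can reduce the amortized time is a subject for further research.
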